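# An Optimal Learner of Reachability Certificates in Unknown MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A supermartingale certificate proves a reachability property of a Markov decision process (MDP) through one inequality per state. Akshay, Bansal and Mahla asked when such a certificate can be learned from samples, and gave a sufficient condition that their experiments found conservative. We determine how good a certificate given samples can support.

There are two obstacles. No learner beats all others at equal confidence, and a sound learner can certify almost-sure reachability when its samples contain no path to the target. Nevertheless, one learner is optimal on every MDP, up to a shift in confidence. It returns the least function that passes a likelihood test at each state. Its output is invalid for the true MDP with probability at most $\delta$, at every sample size and with no lower bound on transition probabilities. On the same samples and at all states at once, it is within a factor $1+\eta$ of the certificate of any learner with error probability $\delta^{1+\varepsilon}/\mathrm{poly}(|S||A|)$. For ranking supermartingales, the degree of this polynomial is logarithmic in the largest rank. Against learners that justify each inequality from its own samples, the factor is exactly $1$.

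## 1 Introduction

A controller for a safety-critical system should come with a proof. For reachability in an MDP, the usual proof is a function $V$ on states that decreases in expectation at each step. A *ranking supermartingale* (RSM) proves that the target is reached almost surely and bounds the expected time to reach it. A *reach-avoid supermartingale* bounds the probability of failure. In both cases a smaller $V$ proves more.

Akshay, Bansal and Mahla (2026) began the study of learning such certificates when the transition kernel can only be sampled. They showed that the size of the MDP alone gives no sample bound. Given a lower bound $p_{\min}$ on nonzero probabilities, they learn an accurate model and transfer its expected hitting time to the true MDP. The accuracy they require is exponentially small in the distance to the target, and their experiments show certificates surviving far outside this condition. This leaves a basic question: *what is the best certificate that the samples can justify?*

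The question need not have an answer. Call a learner *sound* if, on every MDP, it rarely returns an invalid certificate. A sound learner may be designed for one particular MDP, may have that MDP's best certificate built in, and may pool evidence across states. One would expect different learners to win on different MDPs, and even at different states of one MDP.

We show that a single learner essentially wins everywhere. Let $K$ be the number of state–action pairs. Around the empirical distribution of a pair with $N$ samples, take the relative-entropy ball of radius $\log(K/\delta)/N$. Return the least $V$ that satisfies its inequalities for all distributions in these balls. The balls are generally too small to contain the true kernel, since a row with $d$ equally likely successors needs radius of order $d/N$. The certificate is valid all the same, and no sound learner does appreciably better.

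**Our Results.** The results cover both kinds of certificate, and the policy may be fixed or learned.

1. **Two obstacles.** To dominate its rivals exactly, a learner must concede a factor $\Omega(|S|)$ in error probability. Also, a learner with error $\exp(-|S|^{\Omega(1)})$ can return an RSM although some state has no sampled path to the target (Section 3).
2. **Transferability without an accurate model.** Our learner returns an invalid certificate with probability at most $\delta$, with no condition on the MDP or the sample sizes (Theorem 3).
3. **Optimality on every MDP.** On the same samples, its certificate is pointwise within $1+\eta$ of that of any sound rival with somewhat smaller error probability (Theorem 4). This is our main result.
4. **Exact optimality.** Against *locally sound* rivals, which include methods based on per-pair confidence regions or held-out tests, the factor is $1$. The concession in confidence is then independent of sample sizes, transition probabilities and hitting times (Theorem 5).
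5. **Consequences.** Up to the same concessions, finding a policy and certificate takes no more samples than verifying given ones. For a fixed policy, reach-avoid optimality extends to learning from runs, with a constant factor more runs (Section 5).

**Related Work.** We use the RSMs of Chakarov and Sankaranarayanan (2013) and Lechner et al. (2022), and the reach-avoid certificates of Žikelić et al. (2023). Giacobbe et al. (2026) monitor a given certificate with betting tests. Statistical model checking builds regions that contain the true kernel (Ashok et al. 2019). The recent relative-entropy regions of Kueffner et al. (2026) are valid at all times and have radius $(\log(K/\delta)+O(d\log N))/N$ for $d$ successors. Likelihood regions in robust MDPs go back to Nilim and El Ghaoui (2005). Petrik and Russel (2019) observed, in a Bayesian setting, that such regions need not cover the truth.

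The closest optimality results are those of Van Parys et al. (2021) for one distribution and of Li, Kuhn and Sutter (2025) for offline reinforcement learning. They show that relative-entropy balls give the least conservative numerical bound as $N\to\infty$, at a fixed exponential error rate. Our comparison holds at every sample size, has no dimension term in the radius, and concerns a function that must satisfy every inequality of the true MDP.

Our transfer proof builds on three ideas. Freezing the value of one state is due to Agarwal et al. (2020). Zurek and Chen (2026) used monotonicity in the frozen value to avoid a covering argument, and obtained sharp minimax rates. The tail bound is due to Ming et al. (2026).

## 2 Preliminaries

An MDP has a finite state set $S$ of size $n$, a finite action set $A$ and a kernel $P$. Let $T$ and $U$ be disjoint sets of target and unsafe states, and put $I=S\setminus(T\cup U)$. A *pair* is an element $x=(s,a)$ of $I\times A$. There are $K=|I||A|$ pairs, and the *row* $P_x$ is the successor distribution of $x$. A fixed policy is the case $|A|=1$. We write $Qf=\sum_tQ(t)f(t)$.

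We treat two settings together, using a step cost $c$ and a ceiling $b$.

- *Ranking:* $U=\emptyset$, $c=1$, $b=\infty$.
- *Reach-avoid:* $U\ne\emptyset$, $c=0$, $b=1$.

**Definition 1 (Certificates).** A *candidate function* is a map $V:S\to[0,\infty)$ with $V\le b$, $V=0$ on $T$ and $V=1$ on $U$. A state $s\in I$ is *active* if $V(s)<b$. The *drift* at $s$ is the function
$$f^V_s(t)=V(s)-c-V(t).$$
A *candidate* $(\pi,V)$ adds a policy $\pi:I\to A$. It *fails at* $(s,a)$ *for a row* $Q$ if $s$ is active, $\pi(s)=a$, and one of the conditions $Qf_s^V\ge0$ and $QV<V(s)$ is false. It is *valid for* $P$ if it fails at no pair $x$ for $P_x$.

By optional stopping, a valid $V$ bounds the expected hitting time of $T$ in the ranking setting. Every RSM takes this form after rescaling and setting it to $0$ on $T$. In the reach-avoid setting, a valid $V$ bounds the probability of not reaching $T$ before $U$. At an active state the drift always has a negative entry, either at $s$ or on $U$.

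The data consist of $N_x\ge1$ independent samples from each row, where the numbers $N_x$ are arbitrary but fixed. The *sampled graph* has an edge $s\to t$ if $t$ was sampled at some pair $(s,a)$. A *learner* is any randomized map from data to a candidate or to abstention. This includes adaptive procedures that use at most $N_x$ samples of $x$. In comparisons, abstention counts as $V\equiv\infty$.

**Definition 2 (Soundness).** A learner is *$\delta$-sound* if, for every kernel, it returns an invalid candidate with probability at most $\delta$. It is *locally $\delta$-sound* if the following holds for every pair $x$, every row $Q$, and every fixed value of the samples of the other pairs. When the samples of $x$ are drawn from $Q$, it returns a candidate that fails at $x$ for $Q$ with probability at most $\delta$.

A locally $\delta$-sound learner is $K\delta$-sound. Checking each inequality against a confidence region for its row gives a locally sound learner. So does testing each inequality on held-out samples of its row.

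Given nonempty compact sets $\mathcal C_x$ of rows and a cap $\bar b\in(0,b]$, define
$$\Phi V(s)=\min\Big\{\bar b,\ c+\min_a\max_{Q\in\mathcal C_{s,a}}QV\Big\}\qquad(s\in I),$$
and $\Phi V=V$ off $I$. A *solution* is a candidate function with $V\ge\Phi V$.

**Lemma 1.** If a solution exists, there is a least one, $W$, and $W=\Phi W$. In particular, for every pair $(s,a)$, some $Q\in\mathcal C_{s,a}$ has $Qf_s^W\le0$.

*Proof.* As $\Phi$ is monotone, the pointwise infimum $W$ of all solutions is a solution. Then $\Phi W$ is also a solution, so $W\le\Phi W$. ∎

**Lemma 2 (Comparison).** Let $W$ be a candidate function and $Q$ a kernel with $Q_{s,a}f^W_s\le0$ for all pairs. Then $W\le V$ for every candidate $(\pi,V)$ valid for $Q$.

*Proof.* Suppose $m=\max(W-V)>0$, and choose a maximizer $s$ with the least $V(s)$. It is active for $V$. The row $Q_{s,\pi(s)}$ gives $W-V$ mean at least $m$, so it is supported on maximizers. Hence $Q_{s,\pi(s)}V\ge V(s)$, contradicting validity. ∎

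We use the following construction twice. Give each state a level in $\mathbb N\cup\{\infty\}$, and put $V=M(1-(q/2)^{\mathrm{lev}})$ with $q\in(0,1]$. If $\mathrm{lev}(s)<\infty$ and $Q$ gives mass at least $q$ to lower levels, then
$$V(s)-QV\ge M(q/2)^{\mathrm{lev}(s)}.\tag{1}$$

We also need one recent inequality. Its authors' short proof is recalled in the appendix.

**Theorem 1 (Ming et al. 2026, Theorem 3.3).** If $Y_1,\dots,Y_N\ge0$ are independent with means at most $1$, then for all $y>0$,
$$\Pr\Big[\max_{\mu\in[0,1]}\prod_i(1-\mu+\mu Y_i)\ge y\Big]\le1/y.$$

## 3 Obstacles to an Optimal Learner

Two examples limit what an optimality theorem can say. The first shows that some confidence must be conceded.

**Lemma 3.** Let $\delta\le1/8$ and $\delta'=4\delta/K$. In the reach-avoid setting with one action and one sample per state, no $\delta$-sound learner achieves $\widehat V\le V$ with probability at least $1/2$ against every $\delta'$-sound rival on every kernel. This remains true if the rivals must also be locally $\delta'$-sound.

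*Proof.* Let $T=\{\top\}$ and $U=\{\bot\}$. Rival $i$ abstains unless the sample of state $i$ is $\top$. In that case it returns $V(i)=1-\delta'$, with $V=1$ on the rest of $I$. This is invalid only if $P_i(\top)\le\delta'$, so the rival is $\delta'$-sound in both senses.

Consider the kernel that sends $i$ to $\top$ and all other states to $\bot$. To dominate rival $i$ there, a learner must return $\widehat V(i)\le1-\delta'$ with probability at least $1/2$ when only $i$ samples $\top$. Now let every state move to $\top$ with probability $\delta'$, and otherwise to $\bot$. All these outputs are invalid, and their total probability is at least $\frac12K\delta'(1-\delta')^{K-1}>2\delta(1-4\delta)\ge\delta$. ∎

Akshay et al. explain their impossibility result by the principle that progress must be observed before it can be certified. Our second example shows that sound learners can escape this principle.

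**Theorem 2.** For infinitely many $n$ there are an $n$-state Markov chain, sample sizes, and a $\delta'$-sound RSM learner with $\delta'\le\exp(-n^{1/21})$, such that with probability $1-o(1)$ the learner returns an RSM while some state has no path to $T$ in the sampled graph. Its outputs are bounded by a number $B$ with $\log(1/\delta')=\Omega(\log B/\log n)$.

*Proof sketch.* A hub leads to many ladders, each of which is rarely climbed to the top. The hub's samples are all distinct, so its row is spread over far more ladders than were sampled. The sampled ladders look alike, so most of that mass lies on similar ladders. Some of these must have been climbed in the data, although the learner cannot say which. The full proof is in the appendix. ∎

## 4 Learning the Best Certificate

### 4.1 The Likelihood Certificate

Fix $\delta\in(0,1)$ and put $L=\log(K/\delta)$.

**Definition 3 (The likelihood learner).** For a pair $x$ with samples $X_1,\dots,X_N$ and empirical distribution $\widehat P$, let
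$$\widehat{\mathcal C}_x=\Big\{Q:\ \prod_iQ(X_i)\ge e^{-L}\prod_i\widehat P(X_i)\Big\}.$$
Let $\widehat\Phi$ be the operator of these sets, with cap $b$. The learner returns the least solution $\widehat V$, with a policy $\widehat\pi$ that attains the minimum over actions. It abstains if there is no solution.

The next two lemmas replace these sets by a scalar test. The duality behind them is due to Honda and Takemura (2010).

**Lemma 4.** Let $P$ be a distribution, and let $f$ have minimum $-m<0$. Let $\lambda$ maximize $P\log(1+\lambda f)$ over $[0,1/m]$. Then some distribution $Q$ satisfies $Qf\le0$, and $Q\ge P/(1+\lambda f)$ on the support of $P$.

*Proof.* The maximum is nonnegative, so $1+\lambda f>0$ on the support. The derivative $d=P[f/(1+\lambda f)]$ is nonnegative if $\lambda>0$ and nonpositive if $\lambda<1/m$. The measure $P/(1+\lambda f)$ has mass $1-\lambda d$. Put the remaining mass $\lambda d\ge0$ on a minimizer of $f$. Then $Qf=d(1-\lambda m)\le0$. ∎

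For such an $f$ and the samples of one pair, define
$$Z(f)=\max_{0\le\lambda\le1/m}\sum_i\log(1+\lambda f(X_i)).$$

**Lemma 5.** For functions with a negative entry:

(a) If $Qf\ge0$ for all $Q\in\widehat{\mathcal C}_x$, then $Z(f)\ge L$.

(b) If $Qf\le0$ for some $Q\in\widehat{\mathcal C}_x$, then $Z(f)\le L$.

(c) If $f\le g$, then $Z(f)\le Z(g)$.

(d) If $f$ is fixed and $P_xf\le0$, then $\Pr[Z(f)\ge L]\le e^{-L}$.

*Proof.* (a) If $Z(f)<L$, Lemma 4 applied to $\widehat P$ gives a $Q$ with $Qf\le0$ that meets the likelihood constraint strictly. Mixing in a little mass at a minimizer of $f$ makes $Qf<0$.

(b) By Jensen's inequality, for every admissible $\lambda$,
$$\sum_i\log\frac{(1+\lambda f(X_i))\,Q(X_i)}{\widehat P(X_i)}\le N\log Q(1+\lambda f)\le0.$$

(c) Every $\lambda$ admissible for $f$ is admissible for $g$.

(d) Apply Theorem 1 to $Y_i=1+f(X_i)/m$. ∎

Let $S_\infty$ be the set of states with no path to $T$ in the sampled graph. It contains $U$.

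**Lemma 6.** In the ranking setting, the learner answers exactly when $S_\infty=\emptyset$. In the reach-avoid setting, it always answers, and $\widehat V(s)=1$ exactly on $S_\infty$.

*Proof.* There is a $q>0$ such that every row of every $\widehat{\mathcal C}_x$ gives mass at least $q$ to each sample of $x$. Take levels to be distances to $T$ in the sampled graph. Then (1) gives a solution, with $M=1$ for reach-avoid, and with $M$ large for ranking when $S_\infty=\emptyset$. In the first case this solution is below $1$ off $S_\infty$.

Conversely, suppose a solution $V$ has an active state in $S_\infty$, and let $s$ minimize $V$ on $S_\infty$. Then $f^V_s\le0$ at all samples of $s$, so $Z(f_s^V)=0$ for every action. This contradicts Lemma 5(a). ∎

### 4.2 Transferability

Lemma 5(d) concerns a fixed function, whereas $\widehat V$ is fitted to the samples that test it. Minimality removes this difficulty. The samples at $s$ can only select a drift from a pointwise ordered family, which we call a *chain*.

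**Theorem 3.** The likelihood learner is locally $(\delta/K)$-sound, and hence $\delta$-sound.

*Proof.* Fix $x=(s,a)$ and the samples of all other pairs. For $0\le u<b$, consider the candidate functions with $V(s)=u$ and $V\ge\widehat\Phi V$ off $s$. When there are any, their infimum $V^u$ is one of them. It does not depend on the samples at $s$. Put $f_u=u-c-V^u$.

*The functions $f_u$ form a chain.* Let $u<u'$, with $V^u$ defined. Take the function that equals $\min\{b,V^u+u'-u\}$ off $T$ and $0$ on $T$. It has value $u'$ at $s$ and satisfies the constraints off $s$. Therefore $V^{u'}\le V^u+u'-u$, which says $f_u\le f_{u'}$.

*The learned drift lies in this chain.* Suppose $\widehat V$ exists and $u=\widehat V(s)<b$. Then $V^u\le\widehat V$, so
$$\widehat\Phi V^u(s)\le\widehat\Phi\widehat V(s)\le u.$$
Thus $V^u$ is a solution, and $\widehat V=V^u$ by minimality.

If the output fails at $x$ for $P_x$, then $P_xf_u\le0$ for this $u$. Also $Z(f_u)\ge L$, by Lemma 5(a). So failure lies in the union of the events $\{Z(f_u)\ge L\}$ over all $u$ with $P_xf_u\le0$. By Lemma 5(c), these are nested subsets of the finite set $S^{N_x}$. Their union is therefore one of them, and has probability at most $e^{-L}=\delta/K$. ∎

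### 4.3 The Optimality Guarantee

In the next theorem the rival may be designed for $P$, provided it is sound on all kernels. The likelihood learner knows none of $\varepsilon,\eta,\gamma,B,p_{\min}$.

**Theorem 4.** Let $\varepsilon,\eta,\gamma\in(0,\frac12]$, $B\ge1$ and $k=\log(3K/\gamma)$. Take any kernel $P$ and any sample sizes, and let $V$ be the output of a $\delta'$-sound rival on the same data.

(a) Suppose
$$\log\frac1{\delta'}\ge(1+\varepsilon)\log\frac1\delta+\frac{30k}{\varepsilon}\log\frac{10B}{\varepsilon\eta}.$$
Then, with probability at least $1-\gamma$, if $\max V\le B$ then $\widehat V\le(1+\eta)V$ at every state. For reach-avoid, $B=1$ covers all candidates.

(b) Suppose $\log(1/\delta')\ge(1+\varepsilon)\log(1/\delta)+90k/\varepsilon$, and $N_xp_{\min}>L+30k/\varepsilon$ for all $x$, where $p_{\min}$ is the least nonzero entry of $P$. Then $\widehat V\le V$ with probability at least $1-\gamma$.

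The idea is that a sound rival must respect any change to a single row that it cannot detect. Validity is a conjunction over rows, so its certificate must then respect all these changes at once. This holds even when the combined change would be easy to detect.

*Proof.* We prove (a) first. Put
$$\xi=\frac\varepsilon{10},\quad\zeta=\frac{\xi\eta}B,\quad\tau=\log\frac1\zeta\ge3,\quad\theta=\frac\xi\tau,\quad R=L+\frac k\theta,\quad r_x=\frac R{N_x}.$$
The hypothesis reads $\log(1/\delta')\ge(1+\varepsilon)\log(1/\delta)+3k/\theta$. Define the deterministic sets
$$\mathcal C_x=\big\{Q:\ P_x[(Q/P_x)^\theta]\ge1-\theta r_x\big\}.$$
Let $W$ be their least solution, with cap $\bar b=1$ for reach-avoid and $\bar b=3B$ for ranking. It exists because the cap is finite. We show that $\widehat V\le W\le(1+\eta)V$.

*Step 1: $W$ passes the empirical tests.* Let $s\in I$ have $W(s)<\bar b$, and put $f=f_s^W$. For some $x=(s,a)$, we have $Qf\ge0$ throughout $\mathcal C_x$. Take $\lambda$ and $Q$ from Lemma 4 for $P_x$. Then
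$$P_x[(1+\lambda f)^{-\theta}]\le1-\theta r_x.$$
Otherwise $Q$ would meet the constraint of $\mathcal C_x$ strictly, and a small perturbation would give a member with $Qf<0$. Markov's inequality now gives
$$\Pr[Z(f)\le L]\le e^{\theta L-\theta R}=e^{-k}.$$
By Lemma 5(b) and a union bound, with probability at least $1-\gamma/3$,
$$W(s)\ge\widehat\Phi W(s)\quad\text{whenever }W(s)<\bar b.\tag{2}$$

*Step 2: one plausible alternative for each row.* By Lemma 1, fix for every $x=(s,a)$ a row $Q_x\in\mathcal C_x$ with $Q_xf_s^W\le0$. We drop the index $x$.

A single sample could refute $Q$, so we modify it. Let $E=(\zeta P-Q)_+$, with total mass $|E|$. Let $w=\xi r$ for reach-avoid and $w=0$ for ranking. Define
$$Q'=\frac{Q+E+w\mathbf 1_\bot}{1+|E|+w},$$
where $\bot\in U$ in the reach-avoid case.

On the support of $P$, put $y=\log(P/Q)\in(-\infty,\infty]$. For $\alpha=\pm\theta$, let
$$\psi_\alpha(y)=\frac{1-e^{-\alpha y}}\alpha+e^{-y}-1.$$
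These functions vanish at $0$, decrease to its left, and increase to its right. With $\omega=1-Pe^{-y}\ge0$, membership of $Q$ in $\mathcal C_x$ says
$$P\psi_\theta(y)+\omega\le r.$$
Since $\psi_\theta(\tau)\ge\tau(1-\xi/2)-1\ge1$, we obtain
$$P[y>\tau]\le r,\qquad|E|\le\zeta\min\{1,r\}.\tag{3}$$
Writing $\bar y=\min\{y,\tau\}$, it follows that $\log(P/Q')\le\bar y+2\xi r$.

For $0\ne y\le\tau$, Cauchy's mean value theorem gives
$$\frac{\psi_{-\theta}'(y)}{\psi_\theta'(y)}=\frac{e^{(1+\theta)y}-1}{e^{(1-\theta)y}-1}\le\frac{1+\theta}{1-\theta}\,e^{2\theta\tau}\le e^{3\xi}.$$
Integrating from $0$ gives $\psi_{-\theta}(\bar y)\le e^{3\xi}\psi_\theta(\bar y)\le e^{3\xi}\psi_\theta(y)$. Hence
$$\frac{Pe^{\theta\bar y}-1}\theta\le P\psi_{-\theta}(\bar y)+\omega\le e^{3\xi}r.$$
By Markov's inequality, with probability at least $1-e^{-k}$,
$$\sum_i\log\frac{P(X_i)}{Q'(X_i)}\le L':=(e^{3\xi}+2\xi)R+\frac k\theta.\tag{4}$$
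We have $e^{3\xi}+2\xi\le1+\varepsilon$, $L\le\log(1/\delta)+k$ and $\theta\le1/5$. So the hypothesis gives $\delta'e^{L'}\le e^{-k}$.

*Step 3: the rival respects all the alternatives.* Replace only row $x$ of $P$ by $Q'_x$. Under this kernel, the rival fails at $x$ for $Q'_x$ with probability at most $\delta'$. By (4) and a change of measure, the same event has probability at most $e^{-k}+e^{L'}\delta'\le2e^{-k}$ under $P$. So, with probability at least $1-2\gamma/3$, any candidate that the rival returns is valid for the whole kernel $Q'$.

*Step 4: comparison.* Let $(\pi,V)$ be valid for $Q'$, with $\max V\le B$. Consider an active state $s$ and the row $Q=Q_{s,\pi(s)}$. Since $f^V_s\le V(s)$, the inequality $Q'f^V_s\ge0$ and (3) give the following.

- For ranking, $V(s)-QV\ge1-\zeta B\ge1/(1+\eta)$.
- For reach-avoid, $V(s)-QV\ge r\,[\xi(1-V(s))-\xi\eta V(s)]$. This is positive whenever $(1+\eta)V(s)<1$.

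In both settings, $\min\{b,(1+\eta)V\}$ with policy $\pi$ is valid for the kernel $(Q_x)$. Lemma 2 gives $W\le(1+\eta)V$.

For ranking, this implies $W<3B$, so (2) applies at every state of $I$. For reach-avoid, states with $W(s)=1$ meet their constraint automatically. Thus $W$ is a solution for $\widehat\Phi$, and $\widehat V\le W$. This proves (a).

For (b), use $\tau=3$ instead, so that $R=L+30k/\varepsilon$ and $3k/\theta=90k/\varepsilon$. Now $P_x[y>\tau]\le r_x<p_{\min}$ forces $y\le\tau$ on the support. We may therefore take $Q'=Q$, and Lemma 2 gives $W\le V$ directly. So the event $\{\max V\le B,\ \widehat V\not\le V\}$ has probability at most $\gamma$ for every $B$. Let $B\to\infty$. ∎

The dependence on $B$ in (a) is nearly necessary. On the chain of Theorem 2 our learner abstains with probability $1-o(1)$, by Lemma 6. So $\log B$ cannot be replaced by $o(\log B/\log^2n)$.

### 4.4 Exact Optimality under Local Soundness

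The rival of Theorem 2 justifies one state's inequality by the randomness of the samples at other states. When this is excluded, both $\eta$ and $B$ disappear, even if the outcome depends on transitions that were seen only once.

**Theorem 5.** Let $\gamma\in(0,1)$ and $G=L+2\log(24nK/\gamma)$. Let the rival be locally $\delta'$-sound, with
$$\delta'\le\frac{\delta\gamma^2}{400\,(nK)^3G^2}.$$
For every kernel and all sample sizes, $\widehat V\le V$ with probability at least $1-\gamma$.

Here the alternative rows must depend on the data. The next lemma, proved in the appendix, shows that they can be drawn from a short list whose length does not depend on the sample size. Given samples $X_i$ from a row $P$, call $Q$ *plausible* if $\sum_i\log(P(X_i)/Q(X_i))\le L+1$.

**Lemma 7.** Let $P$ be a row, $N\ge1$, and $F$ a finite chain of functions that each have a negative entry. Let $\beta\in(0,1)$ and $G=L+2\log(4/\beta)$. There is a fixed list of at most $9n^2G(G+2)/\beta$ rows with the following property. With probability at least $1-3n\beta$ over $N$ samples from $P$, every $f\in F$ with $Z(f)\le L$ has a plausible row $Q$ in the list with $Qf\le0$.

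*Proof of Theorem 5.* Fix $x=(s,a)$ and condition on the samples of all other pairs. As the samples of $x$ vary, the drifts $f_s^{\widehat V}$ with $s$ active form a finite chain, by the proof of Theorem 3. Take its list from Lemma 7, with $\beta=\gamma/(6nK)$.

Let $S^s_\infty$ be the set of states with no path to $T$ once the edges leaving $s$ are deleted. It does not depend on the samples of $x$. Add $P_x(\cdot\mid S_\infty^s)$ to the list, if it is defined. If $s\in S_\infty$, then $S_\infty^s=S_\infty$ contains all samples of $x$, so this row is plausible.

The list has at most $J=73n^3KG^2/\gamma$ rows. For each row $Q$ in it, local soundness and a change of measure give
$$\Pr[Q\text{ is plausible and the rival fails at }x\text{ for }Q]\le e^{L+1}\delta'.$$
Remove the conditioning and sum over the pairs. Outside an event of probability $K(3n\beta+Je^{L+1}\delta')\le\gamma$, the conclusion of Lemma 7 holds at every pair, and the rival fails for no plausible listed row.

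Suppose first that our learner abstains. Then we are in the ranking setting and $S_\infty\ne\emptyset$. Any candidate fails for the added row at a state that minimizes its function on $S_\infty$. So the rival abstains too.

Otherwise, we find for every pair a plausible listed row $Q_x$ with $Q_xf^{\widehat V}_s\le0$. If $s$ is active, Lemmas 1 and 5(b) give $Z(f_s^{\widehat V})\le L$, and Lemma 7 supplies the row. If $s$ is inactive, the added row works, by Lemma 6. Any candidate that the rival returns is valid for this kernel, so Lemma 2 gives $\widehat V\le V$. ∎

Together with Lemma 6, this shows that locally sound learners do have to observe progress before they can certify it.

## 5 Verification, Sample Bounds and Runs

**Corollary 1 (Learning versus verification).** Fix a candidate $(\pi,V)$ with $\max V\le B$. Suppose a verifier accepts it with probability at most $\delta'$ whenever it is invalid, with $\delta'$ as in Theorem 4(a). On every kernel, the probability that the verifier accepts while $\widehat V\not\le(1+\eta)V$ is at most $\gamma$.

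*Proof.* Returning $(\pi,V)$ on acceptance, and abstaining otherwise, is a $\delta'$-sound learner. ∎

The learner also has explicit sample bounds.

**Corollary 2.** In the ranking setting, suppose some policy has expected hitting times $h\le H<\infty$. Each of the following holds with probability at least $1-2\delta$.

(a) If all $N_x\ge L/p_{\min}$, the learner returns a valid RSM.

(b) If $\varepsilon\in(0,1]$ and all $N_x\ge128HL/\varepsilon^2$, it returns a valid RSM with $\widehat V\le(1+2\varepsilon)h$.

*Proof.* Validity follows from Theorem 3. For (a), fix at each state one transition on a shortest path to $T$. It is missed with probability at most $e^{-L}$. Apply Lemma 6.

For (b), put $V=(1+2\varepsilon)h-\varepsilon h^2/(2H)$. Fix $s\in I$ and the policy's row $P$ at $s$. Let $\Delta=h(s)-h$ and $f=f_s^V$, so that $P\Delta=1$ and $P\Delta^2\ge1$. Expanding the quadratic gives
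$$Pf\ge\varepsilon+\frac{\varepsilon P\Delta^2}{2H},\qquad|f|\le3|\Delta|+1\le4H,\qquad Pf^2\le16P\Delta^2.$$
For $\lambda=\varepsilon/(64H)$,
$$P[(1+\lambda f)^{-1}]\le1-\lambda Pf+2\lambda^2Pf^2\le1-\lambda\varepsilon.$$
So $\Pr[Z(f)\le L]\le e^{L-N\lambda\varepsilon}\le e^{-L}$. By Lemma 5(b), $V$ is a solution with probability at least $1-\delta$. ∎

In particular, the exponential dependence on the distance to the target, whose necessity Akshay et al. left open, is not needed when every pair can be sampled.

Often only runs from an initial state $s_0$ are available. Consider reach-avoid with a fixed policy, where a *run* ends on entering $T\cup U$. A learner that meets an endless run is counted as abstaining.

**Theorem 6.** There is an absolute constant $C$ with the following property. For all $m\ge1$ and $\delta,\gamma\in(0,\frac12]$, there is a $\delta$-sound learner using $52m$ runs such that the following holds for all $\eta\in(0,\frac12]$. Let a $\delta'$-sound rival read runs $m+1,\dots,2m$, where
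$$\log\frac1{\delta'}\ge2\log\frac1\delta+\frac C\eta\log\frac n\gamma.$$
On every chain that reaches $T\cup U$ almost surely from every state, $\widehat V\le(1+\eta)^2V$ with probability at least $1-\gamma$.

*Proof sketch.* A pilot of $m$ runs fixes the sample sizes and discards rarely visited states. No sound rival can say much at those states, and Theorem 4 handles the others. The full proof is in the appendix. ∎

## 6 Conclusion

Up to a shift in confidence, the certificates that samples can justify have a least element, and one likelihood test per pair finds it. This is exact among locally sound learners, and holds within a factor $1+\eta$ among all sound learners under the hypothesis of Theorem 4.

The comparison is for a given allocation of samples, against rivals that are sound on all kernels. It does not cover rivals entitled to assume a known support or a known $p_{\min}$, and we make no claim about running time. The right polynomial between Lemma 3 and Theorem 5 remains open, as does an analogue for $\omega$-regular certificates.

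## Appendix: Omitted Proofs

### Proof of Theorem 1 (after Ming et al.)

Let $A_j$ be the average of the products of $j$ distinct variables $Y_i$, with $A_0=1$. The product in the theorem equals $\sum_j\binom Nj\mu^j(1-\mu)^{N-j}A_j$, which is at most $\max_jA_j$. Let $\sigma$ be the first $j$ with $A_j\ge y$, or $N$ if there is none.

The difference $A_{j+1}-A_j$ is an average of terms $(Y_i-1)\prod_{l\in J}Y_l$ with $i\notin J$. For $j<N$, the indicator of $\{\sigma>j\}$ is nonincreasing in $Y_i$. Conditioning on the other variables therefore gives $\mathbb E[(A_{j+1}-A_j)\mathbf 1_{\sigma>j}]\le0$. Hence $\mathbb EA_\sigma\le1$, and Markov's inequality finishes the proof. ∎

### Proof of Theorem 2

*The chain.* For large $j$, take a hub, a target $\top$, and $40^j$ ladders. Ladder $t$ has states $(t,1),\dots,(t,j)$. Its *head* is $(t,1)$, and $(t,j+1)$ means $\top$. Thus $n=j40^j+2$.

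Under $P$, the hub moves to a uniformly random head. State $(t,i)$ advances to $(t,i+1)$ with probability $1/16$, and otherwise returns to the hub. Take $N=6^j$ samples at the hub and two at each ladder state.

*The learner.* Let $A_{t,i}$ and $A'_{t,i}$ indicate that the first and second samples of $(t,i)$ advance. Put
$$Y_t=\sum_i\big(A_{t,i}-\tfrac1{16}\big)\big(A'_{t,i}-\tfrac1{16}\big),\qquad d=\tfrac1{6400},\qquad q=\exp(-1.2^j).$$
The learner abstains unless all of the following hold.

1. The hub's samples are distinct heads.
2. The average of $Y_t$ over their ladders is at most $d/16$.
3. The first sample of every ladder state either advances or is the hub.

It then gives level $0$ to $\top$ and level $j+1$ to the hub. Each ladder state gets one more than the level of its first sample. Levels are at most $2j+1$. The learner returns the function in (1), with $M=B=(2/q)^{2j+1}$. This is valid if every non-target state moves to a lower level with probability at least $q$.

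*Soundness.* Take any kernel. The probability that some ladder state's first sample has mass below $q$ is at most $n^2q$. It remains to treat the hub.

Call a ladder *open* if all its first samples advance. Its head then has level $j$. If $p_{t,i}$ are the advance probabilities, then $\mathbb EY_t=\sum_i(p_{t,i}-1/16)^2\ge0$. Call the ladder *normal* if this is at most $d$. In that case all $p_{t,i}\ge1/20$, so it is open with probability at least $20^{-j}$. Call a head *heavy* if the hub gives it mass above $30^{-j}$.

The hub's row gives mass at least $1/4$ to one of the four sets below. At least $N/8$ of its samples fall in that set, except with probability $e^{-\Omega(N)}$.

- *Non-heads.* Then check 1 fails.
- *Heavy heads.* There are at most $30^j$ of them. The uniform law maximizes the probability of distinct draws, so check 1 passes with probability at most $\exp(-\Omega(N^2/30^j))=\exp(-\Omega(1.2^j))$.
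- *Heads of ladders that are not normal.* Condition on hub samples that pass check 1. The relevant $Y_t$ are independent, are bounded by $j$ in absolute value, and have average mean at least $d/8$. By Hoeffding's inequality, check 2 passes with probability at most $\exp(-\Omega(N/j^2))$.
- *The remaining heads.* The hub's mass on the open ones is a sum of independent terms in $[0,30^{-j}]$, with mean at least $20^{-j}/4$. By Chernoff's bound it is at least $20^{-j}/8\ge q$, except with probability $\exp(-\Omega(1.5^j))$.

So the learner is $\delta'$-sound with $\delta'=\exp(-\Omega(1.2^j))$. As $40^{1/21}<1.2$ and $\log B=O(j\,1.2^j)$, both stated bounds follow.

*Behaviour under $P$.* Check 1 fails with probability at most $N^2/40^j=0.9^j$. Check 2 fails with probability $o(1)$, by Hoeffding's inequality. Check 3 always passes. A sampled path from the hub to $\top$ needs a sampled head whose ladder has an advancing sample at every state. This has probability at most $N8^{-j}=0.75^j$. ∎

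### Proof of Lemma 7

We use induction on the support size $d$ of $P$, and prove the claim with list size at most $9dnG(G+2)/\beta$ and failure probability at most $3d\beta$.

For $f\in F$, take $\lambda_f$ and $Q_f$ from Lemma 4. Put $\ell_f=\log(1+\lambda_ff)$ and $\kappa_f=P\ell_f$. The numbers $\kappa_f$ are nonnegative and nondecreasing along $F$. Call $f$ *tame* if $\ell_f\le G$ on the support of $P$ and $N\kappa_f\le G(G+2)$. Let $g$ be the first function that is not tame. If there is none, the first part below covers all of $F$. Write $\varphi(z)=z+e^{-z}-1\ge0$.

*Functions before $g$.* Put $\sigma=\beta/(8n)$, and group these functions by the value of $\lfloor N\kappa_f/\sigma\rfloor$. There are at most $9nG(G+2)/\beta$ groups. For each group, list the row $Q_{f^+}$ of its last member $f^+$.

By Markov's inequality, with probability at least $1-2\beta$,
$$\widehat P\le\frac n\beta P,\qquad\sum_{t:P(t)>0}\frac{(\widehat P(t)-P(t))^2}{P(t)}\le\frac n{\beta N}.\tag{5}$$

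Let $f$ lie in the group of $f^+$, and put $z=\ell_{f^+}-\ell_f$. We have $Q_{f^+}f\le Q_{f^+}f^+\le0$. Therefore
$$Pe^{-z}\le Q_{f^+}(1+\lambda_ff)\le1.$$
Also $Pz\le\sigma/N$, so $P\varphi(z)\le\sigma/N$. The truncation $\bar z=\min\{z,1\}$ satisfies $z\le\bar z+\varphi(z)$ and $\bar z^2\le3\varphi(z)$. By (5) and Cauchy–Schwarz,
$$N\widehat Pz\le NP\bar z+N(\widehat P-P)\bar z+N\widehat P\varphi(z)\le\sigma+\sqrt{\frac{3n\sigma}\beta}+\frac{n\sigma}\beta<1.$$
If $Z(f)\le L$, then $N\widehat P\ell_f\le L$. So $N\widehat P\ell_{f^+}\le L+1$, and $Q_{f^+}$ is plausible.

*Functions from $g$ onward.* By Lemma 5(c), these matter only if $Z(g)\le L$. Put $\ell=\ell_g$, $\rho=Pe^{-\ell/2}$ and $\omega=1-Pe^{-\ell}\ge0$. Then
$$2(1-\rho)=P[(1-e^{-\ell/2})^2]+\omega,\qquad\kappa_g=P\varphi(\ell)+\omega.\tag{6}$$

Suppose first that $\ell\le G$ on the support, so that $N\kappa_g>G(G+2)$. We use the standard comparison (cf. Birgé and Massart 1998)
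$$\varphi(\ell)\le(2+\ell_+)(1-e^{-\ell/2})^2.$$
To check it, put $v=e^{-\ell/2}$. For $v\ge1$, the right side minus the left vanishes at $1$ and has derivative $2(v-1)^2/v$. For $v\le1$, the inequality reads $\ell v(2-v)\le(1-v)(3-v)$, which follows from $\ell\le1/v-v$.

With (6), this gives $\kappa_g\le2(G+2)(1-\rho)$, so $N(1-\rho)>G/2$. Hence
$$\Pr[Z(g)\le L]\le e^{L/2}\rho^N\le e^{(L-G)/2}\le\beta,$$
and no more rows are needed.

Otherwise $\ell(t)>G$ for some $t$ in the support. Since $e^{-G/2}\le1/4$, (6) gives $\rho\le1-P(t)/4$. Markov's inequality and a union bound over the position of $t$ give
$$\Pr[t\text{ is sampled and }Z(g)\le L]\le e^{(L-G)/2}NP(t)\rho^{N-1}\le4e^{(L-G)/2}=\beta.$$
Here we used $Np(1-p)^{N-1}\le1$. If $d=1$, then $t$ is always sampled and we are done.

If $d>1$, condition on $t$ not being sampled. The samples are then independent with law $P'=P(\cdot\mid S\setminus\{t\})$. Add the list that induction gives for $P'$ and the functions from $g$ onward. A row that is plausible for $P'$ is plausible for $P$, since $P\le P'$ at every sample. The total failure probability is at most $2\beta+\beta+3(d-1)\beta$. ∎

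### Proof of Theorem 6

Put $k=\log(10n/\gamma)$. For $s\in I$, let $q$ be the probability that a run visits $s$. Given a visit, the number $\Gamma$ of visits is geometric, with some mean $g\ge1$. Its generating function gives
$$\mathbb Ee^{\Gamma/(2g)}\le2,\qquad\mathbb Ee^{-\theta\Gamma}\le\frac1{1+g\theta}\quad(\theta>0).$$
Among $j$ runs, let $Y$ count the runs that visit $s$, and let $M$ count all visits to $s$. By Chernoff's method, each of the four inequalities
$$jq/2-k\le Y\le2(jq+k),\qquad jq/2-k\le M/g\le2(jq+k)\tag{7}$$
fails with probability at most $e^{-k}$.

*The learner.* We split the sample to fix the counts, as Li et al. (2024) do. The first $m$ runs are a pilot. Call $s$ *rare* if its pilot count satisfies $Y<10k$, and treat rare states as unsafe. For the other states, set $N_s=10M$ from the pilot. Draw $51m$ more runs, and abstain if some non-rare $s$ gets fewer than $N_s$ visits. Otherwise, apply the likelihood learner to the first $N_s$ successors of each non-rare $s$. If all states of $I$ are rare, return $1$ on $I$.

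Generate the later runs from an independent infinite list of successors at each state. Given the pilot, any output is that of the likelihood learner on fixed prefixes of these lists. A candidate that is valid for the enlarged unsafe set is valid for the original one. So Theorem 3 gives soundness.

*The counts.* Assume all of (7) for the pilot, the upper bound on $M$ for the rival's runs, and the lower bound on $M$ for the $51m$ runs. This excludes probability at most $0.6\gamma$.

A non-rare state has $mq\ge4k$, so $2.5\,gmq\le N_s\le25\,gmq$. The rival's runs visit it at most $2.5\,gmq$ times, and the $51m$ runs visit it at least $25\,gmq$ times. A rare state has $mq<22k$, so the rival's runs visit it at most $46gk$ times.

*Rare states.* Let $\theta=1/(\eta g)$, and replace the row of $s$ by $e^{-\theta}P_s+(1-e^{-\theta})\mathbf 1_\bot$, with $\bot\in U$. The success probability from $s$ becomes at most $\mathbb Ee^{-\theta\Gamma}\le\eta/(1+\eta)$. So every valid candidate for the new kernel has $V(s)\ge1/(1+\eta)$.

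Data with at most $46gk$ visits to $s$ lose at most a factor $e^{46k/\eta}$ in likelihood under this change. So under $P$, the rival sees such data and returns $V(s)<1/(1+\eta)$ with probability at most $\delta'e^{46k/\eta}\le e^{-k}$, for $C$ large. Summing over states excludes a further $0.1\gamma$.

*The other states.* Given the pilot, define a learner for the enlarged problem with sample sizes $N_s$. It simulates $m$ runs from its samples, using the rows of $P$ as internal randomness at rare states. It abstains if it runs out of samples. If the rival then returns a $V$ with $V\ge1/(1+\eta)$ on the rare states, it returns $\min\{1,(1+\eta)V\}$. Otherwise it abstains.

This learner is $\delta'$-sound, because the rescaling preserves validity. Outside the events excluded above, it answers whenever the rival does. Theorem 4(a), with $\varepsilon=1/2$, $B=1$ and failure probability $\gamma/4$, applies for $C$ large. It gives $\widehat V\le(1+\eta)^2V$, and the total failure probability is at most $\gamma$. ∎
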